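# ON THE SEMI-CONVERGENCE OF THE UPSS METHOD: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao and Zhang (2019) analysed the UPSS method for consistent singular saddle point problems whose (1,1) block has positive definite Hermitian part. We give a short, self-contained proof of their semi-convergence theorem, with one correction. The method is a shift-splitting iteration for the whole saddle point matrix, with a Hermitian shift, and one identity shows that it is semi-convergent exactly when this shift is positive definite. The published parameter bound contains a superfluous factor, and an example shows that this factor has to be removed.

**Keywords** Singular saddle point problem, UPSS method, shift-splitting, semi-convergence.

**MSC(2010)** 65F10, 65F15.

## 1. Introduction

Discretized incompressible flow, constrained optimization and weighted least squares all lead to saddle point problems [3]. We study the system

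$$
\mathcal Az=\begin{bmatrix}A&B\\-B^*&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix}=b. \tag{1.1}
$$

Throughout, the Hermitian part $H=\frac12(A+A^*)$ of $A\in\mathbb C^{n\times n}$ is positive definite, and $B\in\mathbb C^{n\times m}$ satisfies $\operatorname{rank}(B)<m\le n$. Thus $\mathcal A$ is singular, and we assume that (1.1) has a solution.

Many iterations for (1.1) descend from the Uzawa method [1]. Dou, Yang and Wu [5] combined it with a preconditioned form of the shift-splitting of [2] and obtained the following scheme.

**Method 1.1 (The UPSS method).** *Fix $\alpha,\tau>0$ and Hermitian positive definite matrices $P\in\mathbb C^{n\times n}$ and $Q\in\mathbb C^{m\times m}$. Starting from any $x_0,y_0$, set*

$$
\begin{cases}
x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\
y_{k+1}=y_k+\tau Q^{-1}(B^*x_{k+1}-g).
\end{cases} \tag{1.2}
$$

In matrix form, (1.2) reads

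$$
z_{k+1}=\Gamma z_k+M^{-1}b,\qquad \Gamma=I-M^{-1}\mathcal A,\qquad
M=\begin{bmatrix}\frac12(\alpha P+A)&0\\-B^*&\frac1\tau Q\end{bmatrix}. \tag{1.3}
$$

The nonsingular problem was treated in [5], and the singular one by Miao and Zhang [9]. They determine the index of $I-\Gamma$ from a criterion of Zhang and Wei [14], using three cases and a comparison of ranks. They locate the eigenvalues in two further cases, using a complex quadratic equation taken from [5] and Miller's root criterion [10].

In this paper we replace these tools by the observation that $W=2M-\mathcal A$ is Hermitian. We prove that the UPSS method is semi-convergent if and only if $W$ is positive definite, that is, if and only if

$$
\tau\mu<2\alpha,\qquad\text{where }\ \mu=\lambda_{\max}(Q^{-1}B^*P^{-1}B). \tag{1.4}
$$

Theorems 2.1–2.3 below correspond to the theorems with the same numbers in [9]. The bound printed in [9, Theorem 2.3] is $\tau<2\alpha p/\mu$, where $p$ is a Rayleigh quotient of $P$. It agrees with (1.4) when $P=I$, but in general it is neither necessary nor sufficient (Section 3). We claim no novelty for the sufficiency of (1.4), which the argument of [9] gives after the correction in Remark 2.1.

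The closest argument known to us is that of Salkuyeh and Rahimian [11], who treat shift-splitting for singular saddle point problems with a block diagonal, positive definite shift. Our treatment of the eigenvalue $1$ follows theirs. General positive definite shifts appear, for nonsingular systems, in [8]. The identity (2.4) below is the usual energy identity of the Crank–Nicolson scheme [12], and deciding convergence by a decreasing Hermitian form is classical; see Stein [13] and Keller [7]. He and Yuan [6] use a block matrix of the same shape as $W$ to analyse primal-dual algorithms. Our contribution is to recognize the UPSS method as a shift-splitting iteration, with a shift that is in general neither block diagonal nor definite, and to derive both directions of (1.4) from this.

## 2. Semi-convergence of the UPSS method

The assumptions of Section 1 remain in force. We write $(x;y)$ for the column vector with blocks $x$ and $y$, and $N(E)$ and $\sigma(E)$ for the null space and spectrum of a matrix $E$. The least $i\ge0$ with $N(E^i)=N(E^{i+1})$ is $\operatorname{index}(E)$. The pseudo-spectral radius of $\Gamma$ is

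$$
\vartheta(\Gamma)=\max\{|\lambda|:\lambda\in\sigma(\Gamma),\ \lambda\ne1\}.
$$

**Definition 2.1** ([4]). The iteration (1.3) is *semi-convergent* if, for every $z_0$, the sequence $z_k$ tends to a solution of (1.1).

We recall the textbook criterion together with its proof.

**Lemma 2.1** ([4]). *The following are equivalent: (a) the iteration (1.3) is semi-convergent; (b) the powers $\Gamma^k$ converge; (c) $\operatorname{index}(I-\Gamma)\le1$ and $\vartheta(\Gamma)<1$.*

**Proof.** If $z_\star$ solves (1.1), then $z_k-z_\star=\Gamma^k(z_0-z_\star)$. Any limit of $z_k$ is a fixed point of (1.3), and hence a solution. So (a) and (b) are equivalent. The powers of a Jordan block converge exactly when its eigenvalue has modulus less than one or the block is the $1\times1$ matrix $[1]$. So (b) and (c) are equivalent. □

We begin with the index. The off-diagonal part of $\mathcal A$ is skew-Hermitian, so

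$$
\operatorname{Re}(z^*\mathcal Az)=x^*Hx\qquad\text{for all }z=(x;y). \tag{2.1}
$$

**Theorem 2.1.** *For all $\alpha,\tau>0$, we have $N(I-\Gamma)=\{(0;v):Bv=0\}$ and $\operatorname{index}(I-\Gamma)=1$.*

**Proof.** By (2.1), the equation $\mathcal A(x;y)=0$ forces $x=0$. Hence

$$
N(I-\Gamma)=N(\mathcal A)=\{(0;v):Bv=0\},
$$

and this space is nonzero because $\operatorname{rank}(B)<m$.

Let $(I-\Gamma)^2z=0$ with $z=(x;y)$. Then $(I-\Gamma)z=(0;v)$ with $Bv=0$, so $\mathcal Az=M(0;v)$. The second block row gives $Qv=-\tau B^*x$, whence $v^*Qv=-\tau(Bv)^*x=0$. Thus $v=0$ and $(I-\Gamma)z=0$. □

To control the other eigenvalues, we introduce the Hermitian matrix

$$
W=2M-\mathcal A=\begin{bmatrix}\alpha P&-B\\-B^*&\frac2\tau Q\end{bmatrix}.
$$

By (1.3),

$$
(W+\mathcal A)\Gamma=W-\mathcal A,\qquad W=M(I+\Gamma). \tag{2.2}
$$

The first relation says that (1.3) is the shift-splitting iteration for $\mathcal A$ with shift $W$.

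The products $(Q^{-1}B^*)(P^{-1}B)$ and $(P^{-1}B)(Q^{-1}B^*)$ have the same nonzero eigenvalues, so Rayleigh's principle gives

$$
\mu=\max_{x\ne0}\frac{x^*BQ^{-1}B^*x}{x^*Px}. \tag{2.3}
$$

**Lemma 2.2.** *Let $z=(x;y)$, $z'=\Gamma z=(x';y')$ and $w=y-\frac\tau2Q^{-1}B^*x$. Then*

$$
z^*Wz-z'^*Wz'=(x+x')^*H(x+x'), \tag{2.4}
$$

$$
z^*Wz=x^*\Big(\alpha P-\frac\tau2BQ^{-1}B^*\Big)x+\frac2\tau\,w^*Qw. \tag{2.5}
$$

*Moreover, $W$ is positive definite if and only if $\tau\mu<2\alpha$.*

**Proof.** By (2.2), $W(z-z')=\mathcal A(z+z')$. Multiply on the left by $(z+z')^*$ and take real parts. Using $W=W^*$ and (2.1), we obtain (2.4). Identity (2.5) follows by expanding $w^*Qw$. Since $x$ and $w$ can be prescribed independently, (2.5) and (2.3) give the last assertion. □

**Theorem 2.2.** *Let $\alpha,\tau>0$, and let $\Gamma z=\lambda z$ with $z=(u;v)\ne0$. Then $\lambda=1$ if and only if $u=0$.*

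**Proof.** If $\lambda=1$, then $u=0$ by Theorem 2.1. If $u=0$, then $v\ne0$, and the second block row of $(1-\lambda)Mz=\mathcal Az$ gives $(1-\lambda)Qv=0$. Hence $\lambda=1$. □

We can now prove the main theorem.

**Theorem 2.3.** *Let $H$, $P$ and $Q$ be Hermitian positive definite, let $B$ be rank deficient, let (1.1) be consistent, and let $\alpha,\tau>0$.*

*(i) Suppose that $\Gamma z=\lambda z$ with $z=(u;v)\neq0$ and $\lambda\ne1$, and put*

$$
p=\frac{u^*Pu}{u^*u},\qquad s=\frac{u^*BQ^{-1}B^*u}{u^*u}.
$$

*If $\tau s<2\alpha p$, and in particular if $u\in N(B^*)$, then $|\lambda|<1$.*

*(ii) The UPSS method is semi-convergent if and only if $\vartheta(\Gamma)<1$, and this holds if and only if*

$$
\tau\,\lambda_{\max}(Q^{-1}B^*P^{-1}B)<2\alpha .
$$

**Proof.** (i) By Theorem 2.2, $u\ne0$. By (2.5),

$$
z^*Wz\ge\Big(\alpha p-\frac{\tau s}2\Big)u^*u>0.
$$

In particular $(1+\lambda)Mz=Wz\ne0$, so $\lambda\ne-1$. Now (2.4) with $z'=\lambda z$ gives

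$$
(1-|\lambda|^2)\,z^*Wz=|1+\lambda|^2\,u^*Hu>0.
$$

Hence $|\lambda|<1$.

(ii) The first equivalence follows from Lemma 2.1 and Theorem 2.1. If $\tau\mu<2\alpha$, then (2.3) gives $\tau s\le\tau\mu p<2\alpha p$ for every eigenpair with $\lambda\ne1$. So $\vartheta(\Gamma)<1$ by (i).

Conversely, let the method be semi-convergent, and take any $z$. The sequence $\Gamma^kz$ converges to a fixed point of $\Gamma$, which has the form $(0;v)$ by Theorem 2.1. By (2.4), the Hermitian form of $W$ does not increase along this sequence, so

$$
z^*Wz\ge(0;v)^*W(0;v)=\frac2\tau\,v^*Qv\ge0.
$$

Thus $W$ is positive semidefinite. Since $\Gamma^k$ converges, $-1\notin\sigma(\Gamma)$, and so $W=M(I+\Gamma)$ is nonsingular. Therefore $W$ is positive definite, and $\tau\mu<2\alpha$ by Lemma 2.2. □

**Remark 2.1.** Parts (i) and (ii), together with (2.3), also give the criterion in terms of eigenvectors: $\vartheta(\Gamma)<1$ if and only if $\tau<2\alpha p/s$ for every eigenvector $(u;v)$ with $u\notin N(B^*)$. The proof in [9] arrives at the inequality $\tau<2\alpha p/s$ and then uses the estimate $s\le\mu$. The valid estimate is $s\le\mu p$, and this accounts for the extra factor $p$ in the bound printed there.

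## 3. A numerical example

We compare (1.4) with the printed condition

$$
0<\tau<\frac{2\alpha p}{\mu} \tag{3.1}
$$

on a problem whose spectrum can be computed exactly.

**Example 3.1.** Let $n=m=2$ and $c>0$, and take

$$
A=(1+\mathrm i)I,\qquad B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad Q=I,\qquad P=cI,\qquad \alpha=\frac1c .
$$

Here $p=c$ and $\mu=1/c$. Condition (1.4) is $\tau<2$, whereas (3.1) is $\tau<2c$. However, $\Gamma$ does not depend on $c$, because $\alpha P=I$.

The iteration decouples into two $2\times2$ systems. The second coordinates of $x$ and $y$ give the eigenvalues $1$ and $-\mathrm i/(2+\mathrm i)$, with $u\in N(B^*)$. The first coordinates give the roots of

$$
(2+\mathrm i)\lambda^2+2(\tau-1)\lambda-\mathrm i=0, \tag{3.2}
$$

with $u\notin N(B^*)$. Table 1 shows two choices of the parameters.

**Table 1.** The two conditions in Example 3.1

| $c$ | $\tau$ | Roots of (3.2) | $\vartheta(\Gamma)$ | Semi-convergent | (1.4) | (3.1) |
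|---|---|---|---|---|---|---|
| $2$ | $2$ | $-1,\ \ \mathrm i/(2+\mathrm i)$ | $1$ | no | fails | holds |
| $1/4$ | $1$ | $\pm\sqrt{\mathrm i/(2+\mathrm i)}$ | $5^{-1/4}$ | yes | holds | fails |

Thus (3.1) is neither sufficient nor necessary, and it must be replaced by (1.4). In the first row $\vartheta(\Gamma)=1$, although there are eigenvectors with $u\in N(B^*)$. So part (i) of [9, Theorem 2.3] must be read as a statement about the individual eigenvalue $\lambda\ne1$. This is the statement proved there, and it is contained in Theorem 2.3(i) above.
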